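# Worst-Case Achievable Rates for Noisy Synchronization Error Channels with Long Output Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahmati and Duman lower bounded the capacity of a binary synchronization error channel followed by symmetric memoryless noise. Their bounds use only the noise law, the noiseless capacity $c$, and the mean number $r$ of output bits per input bit. For substitutions with probability $p$ the bound is $c(1-\nu)$, where $\nu=rH_b(p)/c$. We determine how far such bounds can be improved as $r\to\infty$. Among channels whose output word length has second moment $O(r^2)$, we find the worst-case capacity within $O((\log r)^{-1/3})$, uniformly in $c$ and in the symmetric noise channel. For substitutions the limit is $ce^{-\nu}$. Without the moment condition, we prove the lower bound $c/(e^{2\nu}-\nu e^{\nu})-o(1)$ as $p\to0$. Channels of small capacity show that no larger nonincreasing function of $\nu$ can multiply $c$ in this bound. For erasures and for additive white Gaussian noise (AWGN), a linear bound is asymptotically tight for every $c$, down to rate zero.

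## I. Introduction

A receiver that is uncertain of the symbol timing usually faces noise as well. Since synchronization errors are hard to analyze even in isolation, it is useful to account for the noise separately. Rahmati and Duman [1] did so for any binary synchronization error channel $S$ followed by a symmetric memoryless channel $W$. When $W$ is a binary symmetric channel (BSC) with crossover probability $p$, they showed that the capacity of the cascade satisfies

$$C(SW)\ge C(S)-rH_b(p).\tag{1}$$

Here $r$ is the mean length of the word produced by one input bit, and $H_b$ is the binary entropy function. They gave similar bounds for erasures, $q$-ary outputs and AWGN. The objective of this paper is to find the best bound that uses only $C(S)$, $r$ and $W$.

We consider weak noise, where the penalty in (1) is significant only if $r$ is large. Write $c=C(S)$ and $\nu=rH_b(p)/c$, so that (1) reads $c(1-\nu)$. Up to an additive error that vanishes as $p\to0$, we replace $1-\nu$ by one of

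$$\phi_1(\nu)=e^{-\nu},\qquad \phi_2(\nu)=\frac1{e^{2\nu}-\nu e^{\nu}}.\tag{2}$$

The factor $\phi_1$ applies when the word length has second moment $O(r^2)$, and is then tight for every $c$. The factor $\phi_2$ applies to all channels, and is tight in the limit $c\to0$. Both remain positive where (1) gives nothing. For erasures and AWGN there is no such improvement: as $r\to\infty$, the worst-case capacity follows the straight line $c-r(1-C(W))$ down to zero. The extremal channels are built for the purpose, and we make no claim of tightness for particular models such as the deletion channel.

We now review related work. The channel model and its coding theorem are due to Dobrushin [2]; see also Stambler [3]. Bounds for specific channels with substitutions appear in [4], [5], and the deletion/substitution capacity at small error probabilities is characterized in [6]. The closest refinement of (1) is by Aghajan and Duman [7]. For repetition channels they use Mrs. Gerber's lemma to add a term depending on the output entropy, which vanishes when that entropy is one bit per symbol. We know of no earlier determination of the worst case for given $c$ and $r$, beyond cases such as the identity channel, for which (1) is an equality.

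Several of our ingredients have precedents. Shomorony and Vahid [8] showed that random fragment lengths turn $1-\alpha$ into $e^{-\alpha}$ for the torn-paper channel, by discarding fragments too short to pay for their own placement; see [9] for the noisy version. Our achievability argument discards output in the same spirit, although an arbitrary channel $S$ provides no fragment boundaries. Our constructions combine error propagation in variable-length codes [10] with coset coding [11], and their analysis uses side information as in [4]. The functions in (2) are classical emptiness probabilities of a finite dam [12].

Section II gives the channel models, and Section III proves the information bounds used later. Section IV treats general symmetric noise and specializes to substitutions, erasures and AWGN. Section V treats substitutions without a moment condition. Section VI gives numerical examples, and Section VII concludes.

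## II. Channel Models

Logarithms are to base 2, and $K=\log r$. The parameter $r$ is an integer, except in Proposition 1 and Corollary 3.

### A. Symmetric Output Channels with Synchronization Errors

A synchronization error channel $S$ independently replaces each input bit $X_i$ by a finite, possibly empty, binary word $Y_i$ whose law depends on $X_i$. On input $X=(X_1,\dots,X_n)$, it outputs the concatenation $Y=Y_1\cdots Y_n$.

Each bit of $Y$ then passes through a binary input memoryless symmetric channel $W$, giving the sequence $Z$. We use the standard representation of $W$ as a mixture of BSCs. A state $\theta\in[0,1/2]$ is drawn and revealed to the receiver, and a noise bit $\eta\sim\mathrm{Bernoulli}(\theta)$ is added. The *surprisal* of this channel use is

$$\xi=-\log\Pr(\eta\mid\theta)\ge0,\qquad E\xi=1-C(W).$$

As in [1], $C(SW)=\lim_n\frac1n\max I(X;Z)$, and $C(S)$ is defined likewise. Revealing the boundaries between blocks of $n$ inputs gives the standard inequalities

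$$nC(SW)\le\max_{P_X}I(X;Z),\qquad I(X;Y)-H(|Y|)\le nC(S)\le\max_{P_X}I(X;Y)\tag{3}$$

for every $n$ and every input distribution.

For $c\in[0,1]$, let $F(c,r,W)$ be the infimum of $C(SW)$ over all $S$ with $C(S)\ge c$ and $E[|Y_i|\mid X_i]\le r$. This is the best lower bound that depends only on $c$, $r$ and $W$. For $\rho\ge1$, let $F_\rho(c,r,W)$ be the infimum under the further condition $E[|Y_i|^2\mid X_i]\le\rho r^2$.

### B. Channels with Hidden Word Boundaries

Our extremal channels have the following form. For large $r$, set

$$n_0=\lceil K^{4/3}\rceil,\quad k=\lfloor K-4\log K\rfloor,\quad k_0=k-2\log n_0-1,\quad \Delta=n_02^k,\quad r_0=(2k+2)\Delta.$$

Then $K-k_0=O(\log K)$ and $r_0=O(rK^{-5/3})$. We identify the integers in $[0,2^k)$ with $k$-bit strings. On input $x$, a word is generated in three steps.

1. Draw a *type* $\tau$ independently of $x$. The type fixes integers $m\ge0$ and $d\le2k$, a binary $d\times m$ matrix $\Gamma$, and a law $P_\tau(a,j\mid x)$.
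2. Draw a *label* $a\in\{0,1\}^d$ and a *padding* $j\in[0,2^k)$ from this law. We require $j$ to be uniform for both values of $x$.
3. Draw $(d+1)\Delta+m+j$ uniform bits, numbered from 0. The $m$ bits starting at position $d\Delta$ form the *data* $\omega$. Overwrite the bits at positions $0,\Delta,\dots,(d-1)\Delta$ by the *check bits* $a\oplus\Gamma\omega$.

The word has length at most $m+r_0$, and the law of its length does not depend on $x$. If the label determines $j$, a noiseless word tells the receiver where the next word begins. A single error in the data can scramble this information.

## III. Information Bounds for Noisy Channels with Synchronization Errors

We first record the linear bound for general $W$. Its proof is the chain-rule argument used for the BSC in [7]. Two lemmas follow, one for achievability and one for the converse.

**Proposition 1.** *If the mean word length is at most $r$ for both inputs, then $C(SW)\ge C(S)-r(1-C(W))$.*

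*Proof.* We have $I(X;Z)\ge I(X;Y)-H(Y\mid Z)$. Given $Z$, the sequence $Y$ is determined by the noise bits. Their conditional entropy is at most their expected total surprisal, which is at most $nrE\xi$. ∎

In the notation of [1, Theorems 3 and 4], put $w_i=p_i+p_{-i}$, and put $p_0=0$ for even $q$. The penalty per output bit in those theorems exceeds $1-C(W)$ by

$$\log\Big(2p_0^2+\sum_{i\ge1} w_i^2\Big)-p_0\log(2p_0)-\sum_{i\ge1} w_i\log w_i,$$

which is nonnegative by Jensen's inequality. The AWGN penalties of [1] are limits of these penalties. We therefore take Proposition 1 as the linear bound to be improved.

The first lemma bounds the information lost when parts of $Y$ are discarded. Fix integers $b$ and $N$, and put $n=bN$ and $\ell=br$. Extend $Y$ by an infinite all-zero word $Y_{n+1}$, with $X_{n+1}=0$. Divide the first $nr$ bits into $N$ *cells* of length $\ell$. Let $i_t$ be the index of the word containing the last bit of cell $t$, and define

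$$J_t=(i_t,X_{i_t}),\qquad O_t=(\text{cell }t,\ J_t),\qquad I_t=I(X;O_t\mid O_1,\dots,O_{t-1}).$$

For $G\subseteq\{1,\dots,N\}$, let $O^G$ be the sequence whose $t$-th term is $O_t$ if $t\in G$ and $J_t$ otherwise. Let $\|G\|$ be the number of maximal runs of consecutive integers in $G$. Let $G^\circ$ consist of the elements of $G$ whose predecessor modulo $N$ is also in $G$.

**Lemma 1.** *For every input distribution and every fixed $G$,*

$$I(X;O^G)\ge\sum_{t\in G}I_t-2\|G\|\log\ell.\tag{4}$$

*If $E[|Y_i|^2\mid X_i]\le\rho r^2$, then also*

$$I(X;O^G)\ge\sum_{t\in G^\circ}I_t-\Big(\|G\|+\frac{\rho n}{b^2}\Big)\log\ell.\tag{5}$$

*Proof.* For a block $\{t+1,\dots,t'\}\subseteq G$, put

$$R=(O_{t+1},\dots,O_{t'}),\qquad P=(O_1,\dots,O_t),\qquad P'=(O^G_1,\dots,O^G_t).$$

By the chain rule, $I(X;O^G)$ is at least the sum of $I(X;R\mid P')$ over any family of disjoint blocks. Also $I(X;R\mid P)=I_{t+1}+\dots+I_{t'}$. It therefore suffices to bound the loss $I(X;R\mid P)-I(X;R\mid P')$.

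Since $P'$ is a function of $P$, we may condition on a value of $P'$, and we omit it from the notation. The loss is zero if $t=0$ or $i_t=n+1$. Otherwise let $i=i_t$, and let $s$ be the position where word $i$ starts. Let $w$ be the part of this word in cells $1,\dots,t$, and $w'$ its part in cells $t+1,\dots,t'$.

Given $(X,P,s)$, word $i$ has its channel law conditioned on having the prefix $w$, and the later words have their unconditioned channel laws. Since $(P,s)$ determines $X_i$ and $w$, it follows that:

- (i) $w'$ is independent of $X$ given $(P,s)$;
- (ii) $R$ is independent of $(P,s)$ given $(X,w')$;
- (iii) if $t\in G$ and word $i$ starts in cell $t$, then $R$ is independent of $P$ given $(X,s)$.

For (ii), note that either $w'$ fills the block or word $i$ ends where $w'$ ends. For (iii), note that $P'$ and $s$ then determine $w$.

The indices $i_1,\dots,i_t$ identify the cell in which word $i$ starts, so $H(s)\le\log\ell$. The indices in $R$ likewise leave at most $\ell$ choices for the length of $w'$, so $H(w'\mid R)\le\log\ell$. Using (i) and then (ii),

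$$I(X;R\mid P)\le\log\ell+I(X;R\mid P,s,w')\le\log\ell+I(X;R\mid w')\le2\log\ell+I(X;R).$$

Taking the runs of $G$ as blocks proves (4).

Under the hypothesis of (iii), we have the better bound

$$I(X;R\mid P)\le I(X,P,s;R)=I(X,s;R)\le\log\ell+I(X;R).$$

Take the runs of $G^\circ$ as blocks. There are at most $\|G\|$ of them, and each has $t=0$ or $t\in G$. The better bound thus applies unless $i_{t-1}=i_t\le n$. A word of length $L$ accounts for at most $\lfloor L/\ell\rfloor\le L^2/\ell^2$ such values of $t$. Their expected number is at most $\rho n/b^2$, which proves (5). ∎

The second lemma concerns the channels of Section II-B, with $n=n_0$. Let $a_i$ and $j_i$ be the label and padding of word $i$, and let $\eta_i$ be the noise vector on its data. Let $f_i$ be the law of $\Gamma\eta_i$ given the types, the paddings and the states $\theta$. With $\tau$, $d$ and $\Gamma$ referring to word $i$, define

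$$\alpha_i=2^d\sum_aP_\tau(a,j_i\mid x_i)\,f_i(a\oplus a_i\oplus\Gamma\eta_i),\qquad \beta_i=2^d\sum_{a,j}P_\tau(a,j\mid x_i)\,f_i(a\oplus a_i\oplus\Gamma\eta_i).$$

**Lemma 2.** *For large $r$, $n=n_0$, and any channel $S$ of Section II-B,*

$$nC(SW)\le3K+\max_{x}E\Big[\max_{\mathcal I}\sum_{[u,v]\in\mathcal I}\Big(\sum_{i=u}^{v-1}\log\alpha_i+\log\beta_v-k_0\Big)\Big],\tag{6}$$

*where $\mathcal I$ ranges over families of disjoint intervals of $\{1,\dots,n\}$.*

*Proof.* Reveal the types to the receiver. Divide the output into consecutive frames, where frame $i$ is a *check zone* of $d\Delta$ bits followed by a *data zone* of $m+\Delta$ bits. Word $i$ starts at the offset

$$s_i=j_1+\dots+j_{i-1}\in[0,\Delta)$$

in frame $i$. Its check bits thus lie in the check zone, and its data lie in the data zone. We remove the noise from the check zones, which can only increase the mutual information. After the last frame come $s_{n+1}$ uniform bits, which carry at most $\log\Delta\le K$ bits of information.

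For each offset $s\in[0,\Delta)$, let $A_i(s)$ be the label that the receiver would compute if word $i$ started at offset $s$. Distinct offsets use disjoint check bits, and together they use the whole check zone. Hence the received frames are in bijection with the data zones and the table $A$.

Let $\mathcal F$ consist of the types, labels, paddings, states and noise bits. Given $x$ and $\mathcal F$, we have $A_i(s_i)=a_i\oplus\Gamma\eta_i$, while the data zones and all other entries of $A$ are independent and uniform. The data zones can therefore be discarded.

Let $\Lambda$ be the density of $A$ with respect to the uniform law, given $x$, the types and the states. Bounding mutual information by divergence from the uniform law gives

$$I(X;Z)\le K+\max_xE\log\Lambda.\tag{7}$$

Let $f_{i,s}$ be the law that $f_i$ would be if word $i$ started at offset $s$. Summing over candidate offset sequences with $s'_1=0$,

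$$\Lambda=\sum_{s'}\prod_{i=1}^nM_i(s'_i,s'_{i+1}),\qquad M_i(s,s+j)=2^d\sum_aP_\tau(a,j\mid x_i)\,f_{i,s}(a\oplus A_i(s)).$$

Given $\mathcal F$, the matrices $M_i$ are independent. If $s\ne s_i$, then $A_i(s)$ is uniform, so $M_i(s,s+j)$ has conditional mean $2^{-k}$ for each $j\in[0,2^k)$. The row $M_i(s_i,\cdot)$ is determined by $\mathcal F$. Its entry at $s_{i+1}$ is $\alpha_i$, and its sum is $\beta_i$.

Group the sequences $s'$ by the set $G=\{i\le n:s'_i=s_i\}$, and sum over the steps from last to first. In conditional mean, a step within $G$ contributes $\alpha_i$, and a step from the end of a run contributes at most $\beta_i$. A step entering $G$ contributes at most $2^{-k}$, and any other step at most 1. The first run starts at $i=1$ and needs no entry. Therefore

$$E[\Lambda\mid\mathcal F]\le2^k\sum_{G\ni1}\ \prod_{\text{runs }[u,v]\text{ of }G}2^{-k}\alpha_u\cdots\alpha_{v-1}\beta_v.$$

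At most $n^{2t}$ sets have $t$ runs, and $2^{-k}=2^{-k_0}/(2n^2)$. So the sum over $G$ is at most the largest of the products formed with $k_0$ in place of $k$. Jensen's inequality, (7) and (3) now give (6). ∎

## IV. Worst-Case Achievable Rates over Symmetric Output Channels with Synchronization Errors

Let $\Xi_1,\Xi_2,\dots$ be independent, each a sum of $r$ independent copies of $\xi$. For $B>0$, define

$$V_n(B)=\max_{\mathcal I}\sum_{I\in\mathcal I}\Big(\sum_{i\in I}(c-\Xi_i)-B\Big),\qquad\Phi_B=\lim_{n\to\infty}\frac{EV_n(B)}n.$$

The maximum is over possibly empty families of disjoint intervals of $\{1,\dots,n\}$. This describes a receiver that earns $c$ bits for each word it keeps, pays for the noise on those words, and pays $B$ bits whenever it resumes reading.

A maximizing family has at most $n/B$ intervals, since each must have length at least $B$. Moreover, $EV_n(B)$ is superadditive and $EV_n(B)+B$ is subadditive. Thus the limit exists, and for $0<B'\le B$,

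$$EV_n(B)\le n\Phi_B\le EV_n(B)+B,\qquad V_n(B')\le V_n(B)+n\frac{B-B'}{B'}.\tag{8}$$

**Theorem 1.** *There is an absolute constant $A_0$ such that the following hold for all integers $r\ge2$, all $c\in[0,1]$, all $\rho\ge1$, and every binary input memoryless symmetric channel $W$.*

*(a) $F(c,r,W)\ge\Phi_{2K}-A_0K^{-1/3}$.*

*(b) $F_\rho(c,r,W)\ge\Phi_K-A_0\rho K^{-1/3}$.*

*(c) Some channel $S$ with $C(S)=c$, all of whose words have length at most $r$, satisfies $C(SW)\le\Phi_K+A_0K^{-1/3}$.*

*In particular, $|F_\rho(c,r,W)-\Phi_K|\le A_0\rho K^{-1/3}$.*

We specialize the theorem to the noise models of [1] before proving it. In both corollaries $c$ and $\rho$ are fixed, $r\to\infty$, and the limits $\lambda$ and $\mu$ are finite. They are derived in the Appendix.

**Corollary 1.** *Let $W$ erase with probability $p_e$ and flip with probability $p_s\le1/2$, where $rp_e\to\mu$ and $rH_b(p_s)\to\lambda$. Then*

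$$F_\rho(c,r,W)\to\begin{cases}(c-\mu)\,e^{-\lambda/(c-\mu)},&\mu<c,\\0,&\mu\ge c.\end{cases}$$

*If $\lambda=0$, then also $F(c,r,W)\to(c-\mu)^+$.*

**Corollary 2.** *Let $W$ be a binary input AWGN channel with $r(1-C(W))\to\mu$. Then both $F(c,r,W)$ and $F_\rho(c,r,W)$ tend to $(c-\mu)^+$.*

### A. Achievability

***Proof of Theorem 1(a) and (b).*** Take $\kappa=2$ for (a) and $\kappa=1$ for (b). Use the notation of Lemma 1 with $b=\lceil K^{2/3}\rceil$. Let $N\to\infty$ with $S$ and $r$ fixed, and let $X$ maximize $I(X;Y)$.

The cells determine $Y$ once its length and its bits beyond position $nr$ are given. We have $H(|Y|)=O(\log n)$, and $E(|Y|-nr)^+=o(n)$ by the $L^1$ law of large numbers for the two word length distributions. Hence (3) gives

$$\sum_tI_t\ge nc-o(n).\tag{9}$$

By truncating $Z$ or appending noisy zeros, the receiver can produce the noisy version of the $N$ cells.

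We choose $G$ from the noise on these cells. Rotate the $nr$ surprisals cyclically by an independent, uniformly random number of cells, and sum them in groups of $r$ to obtain $\Xi_1,\dots,\Xi_n$. Let $\mathcal I$ attain $V_n(\kappa K)$, with ties broken by a fixed rule. Let $G$ consist of the cells, in their original numbering, that lie wholly inside an interval of $\mathcal I$. Write $\xi(G)$ for the total surprisal in these cells. Each interval loses at most $2b$ groups in the rounding, so

$$cb|G|-\xi(G)\ge V_n(\kappa K)+(\kappa K-2b)|\mathcal I|.\tag{10}$$

We also have $|\mathcal I|\le n/K$, $\|G\|\le|\mathcal I|+1$ and $|G^\circ|\ge|G|-\|G\|$.

The set $G$ is independent of the input and the words, and its law is invariant under rotation. Thus $\Pr(t\in G)=E|G|/N$ for every $t$, and (9) yields

$$E\sum_{t\in G}I_t\ge cb\,E|G|-o(n).\tag{11}$$

The same holds for $G^\circ$.

Now reveal to the receiver $G$, the sequence $J=(J_1,\dots,J_N)$, and the noise bits in the cells of $G$. It can then form $O^G$. We have $H(G)\le N$. Since $i_t$ is nondecreasing,

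$$H(J)\le N+\log\binom{n+N}N\le N\log(2e(b+1)).$$

Given $G$ and the states, the product of the laws $\Pr(\eta\mid\theta)$ is a probability distribution on the revealed noise bits. Entropy is at most cross-entropy, so their conditional entropy is at most $E\xi(G)$. Consequently

$$I(X;Z)\ge I(X;O^G\mid G)-E\xi(G)-N\log(4e(b+1)).$$

Apply (4) if $\kappa=2$ and (5) if $\kappa=1$. Using (10), (11) and $\log\ell=K+\log b$, we obtain

$$C(SW)\ge\Phi_{\kappa K}-\frac{3b+2\log b}K-\frac{\log(4e(b+1))}b-(2-\kappa)\frac{\rho\log\ell}{b^2}.$$

The first two error terms are $O(K^{-1/3})$. The last is absent in (a) and is $O(\rho K^{-1/3})$ in (b). ∎

### B. An Extremal Channel

***Proof of Theorem 1(c).*** By increasing $A_0$, we may assume that $r$ is large; for bounded $r$, a BSC of capacity $c$ will do.

Use Section II-B with a single type, $m=r-r_0$ and $d=k+1$. The label is $a=(x\oplus\zeta,\,j)$, where $\zeta$ is the noise bit of a BSC of capacity $c$, independent of $j$. The first row of $\Gamma$ is zero. All words have length at most $r$.

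Without noise, the receiver reads each label, learns where the next word starts, and so recovers every $x_i\oplus\zeta_i$. The output depends on the input only through these bits. Hence $C(S)=c$.

Take $n=n_0$ and put $\imath_i=\log(2P_\zeta(\zeta_i))$. These variables are i.i.d. and at most 1, with mean $c$ and variance bounded by an absolute constant. The definitions give

$$\alpha_i=2^{\imath_i}f_i(\Gamma\eta_i),\qquad\beta_i=2^{\imath_i}\le2.$$

The expectation in (6) does not depend on $x$. It therefore suffices to bound its average when the last $k$ rows of $\Gamma$ are uniformly random.

Let $\Xi'_i$ be the total surprisal on the data of word $i$. These variables are independent sums of $m$ copies of $\xi$. We can write $f_i(\Gamma\eta_i)=2^{-\Xi'_i}+R_i$, where $R_i$ is the probability of the other noise vectors with the same image under $\Gamma$. Since $E_\Gamma R_i\le2^{-k}$, the last terms in

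$$\log\alpha_i\le\imath_i-\min(\Xi'_i,k_0)+\log(1+2^{k_0}R_i)$$

have total expectation at most 1. Apart from these terms, the inner maximum in (6) is at most

$$\max_{\mathcal I}\sum_{I\in\mathcal I}\Big(\sum_{i\in I}\big(\imath_i-\min(\Xi'_i,k_0)\big)-(k_0-1)\Big).\tag{12}$$

We compare (12) with $V_n$ in three steps.

First, replace $\imath_i$ by $c$. A maximizing family has at most $n/(k_0-1)$ intervals, and the value of each changes by at most $2\max_t|\sum_{i\le t}(\imath_i-c)|$. By Doob's inequality, the expected cost is $O(n^{3/2}/K)$.

Second, split the intervals by removing each index with $\Xi'_i>k_0$. Such an index contributes $c-k_0\le-(k_0-1)$, so its removal pays for the extra interval. The minimum with $k_0$ can now be dropped.

Third, list the $nm$ surprisals in order, extend the list independently to length $nr$, and regroup it in groups of $r$. An interval of $L$ old groups contains at least $Lm/r-2$ complete new groups. Keep only these, and drop any interval that contains none. The value after the second step is then seen to be at most $V_n(k_0-3)+nr_0/r$.

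Together with (6) and (8), this shows that some $\Gamma$ satisfies

$$C(SW)\le\Phi_K+O\Big(\frac Kn+\frac{\sqrt n}K+\frac{\log K}K+\frac{r_0}r\Big)=\Phi_K+O(K^{-1/3}).\qquad∎$$

## V. Worst-Case Achievable Rates over Substitution Channels without a Moment Condition

Theorem 1(a) charges $2K$ bits for resuming, one $K$ for each end of the word that was cut. For substitutions, we show that both charges are necessary.

**Theorem 2.** *Fix $c\in(0,1)$ and $\lambda\in(0,\infty)$, and put $g=-\ln(1-c)$. Let $W$ be a BSC with crossover probability $p\le1/2$. If $r\to\infty$ and $rH_b(p)\to\lambda$, then*

$$c\,\phi_2(\lambda/c)\le\liminf F(c,r,W)\le\limsup F(c,r,W)\le g\,\phi_2(\lambda/g).$$

Since $g/c\to1$ as $c\to0$, the theorem identifies the best replacement for the factor $1-\nu$ in (1).

**Corollary 3.** *For every $\delta>0$ there is $p_0>0$ such that, for every BSC $W$ with $p<p_0$, every $r>0$, and every $S$ with $C(S)>0$ and mean word length at most $r$ for both inputs,*

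$$C(SW)\ge C(S)\,\phi_2\!\left(\frac{rH_b(p)}{C(S)}\right)-\delta.\tag{13}$$

*Any nonincreasing function $\psi\ge0$ that can replace $\phi_2$ in this statement satisfies $\psi\le\phi_2$ on $(0,\infty)$.*

*Proof.* Suppose (13) fails along a sequence with $p\to0$. Pass to a subsequence on which $C(S)\to c$ and $rH_b(p)\to\lambda\in[0,\infty]$. If $c=0$ or $\lambda=\infty$, the right side tends to $-\delta$, a contradiction. If $\lambda=0$, Proposition 1 gives a contradiction, because $\phi_2\le1$. Otherwise $r\to\infty$, and we contradict Theorem 2 applied with $\lceil r\rceil$ and a capacity slightly below $c$.

If $\psi$ is admissible, choose $p$ so that $rH_b(p)=\nu c$. As $y\psi(\nu c/y)$ is nondecreasing in $y$, Theorem 2 gives $c\,\psi(\nu)\le g\,\phi_2(\nu c/g)$. Divide by $c$ and let $c\to0$. ∎

To prove Theorem 2, fix any $g>0$, put $\gamma=g/k$, and define a channel $S_g$ as in Section II-B. It has two types, both with $d=2k$.

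- A *short* word occurs with probability $1-\gamma$. It has $m=0$ and a uniform label $(a^0,a^1)$ made of two $k$-bit halves. Its padding is $j=a^x$.
- A *long* word occurs with probability $\gamma$. It has $m=\lfloor(r-r_0)/\gamma\rfloor$ and label $(0^k,j)$.

The mean word length is at most $r$. The input affects only the lengths of the short words, and the receiver learns about it by locating the long words. The next two lemmas give the capacity bounds without and with noise. In both, $n=n_0$.

**Lemma 3.** *As $r\to\infty$, we have $C(S_g)\ge1-e^{-g}-o(1)$, uniformly in $\Gamma$.*

*Proof.* Let $X$ be uniform. Reveal the types, at a cost of $nH_b(\gamma)=o(n)$ bits. The receiver can then form the table $A$ from the proof of Lemma 2.

For a long word $i$, the true offset $s_i$ is among the offsets $s$ for which the first half of $A_i(s)$ is zero. The expected number of these is at most $1+\Delta2^{-k}=1+n$. Revealing the offsets of all long words thus costs at most $n\gamma\log(1+n)=o(n)$ bits.

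Fix the types, and consider consecutive long words $u<v$ separated by a *gap* of $L$ short words. The receiver knows $s_v$, and it obtains $s_{u+1}$ from $A_u(s_u)$. The tables $A_i$ in the gap are i.i.d. uniform and independent of $(X,s_{u+1})$. Within the gap, $s_{i+1}-s_i$ is the half of $A_i(s_i)$ selected by $X_i$. The receiver's information about the inputs in the gap is therefore at least

$$H(s_v\mid s_{u+1},A_{u+1},\dots,A_{v-1})\ge-\log\Pr(s_v=s'_v).$$

Here $s'$ is generated from the same starting offset and the same tables by an independent uniform input $X'$.

Suppose that $X$ and $X'$ differ in the gap and $s_v=s'_v$. Then at some step $(s_i,X_i)\ne(s'_i,X'_i)$ and $s_{i+1}=s'_{i+1}$. For each $i$ this has probability at most $2^{-k}$, since the two increments are read from distinct fresh uniform entries. Hence

$$\Pr(s_v=s'_v)\le2^{-L}+L2^{-k}\le(1+n)2^{-\min(L,k)}.$$

The inputs in different gaps are independent, so these lower bounds add:

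$$I(X;Y)\ge E\sum_{\text{gaps}}\min(L,k)-o(n).$$

The sum counts the short words having a long word among their $k$ predecessors, except for at most $k$ that follow the last long word. Its mean is at least

$$(n-k)(1-\gamma)\big(1-(1-\gamma)^k\big)-k=n(1-e^{-g})-o(n).$$

Finally, $H(|Y|)=O(K)=o(n)$, and (3) completes the proof. ∎

**Lemma 4.** *Under the noise of Theorem 2, there is a choice of $\Gamma$ for which $C(S_gW)\le g\,\phi_2(\lambda/g)+o(1)$.*

*Proof.* The hypothesis gives $rpK\to\lambda$. Thus $mp\to\nu:=\lambda/g$ for long words, and eventually $p\le2^{-k}$.

For a short word, $\alpha_i=\beta_i=1$. For a long word, $\alpha_i$ is $2^k$ times the probability that an independent noise vector has the same image under $\Gamma$ as $\eta_i$. The same description holds for $\beta_i$, using only the first $k$ rows of $\Gamma$. Again the expectation in (6) does not depend on $x$, and we average it over a uniform $\Gamma$.

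If the data of a long word contain $t_i$ errors, then $\eta_i$ has probability at most $2^{-kt_i}$. Hence

$$E_\Gamma\alpha_i\le2\bar\alpha_i,\quad E_\Gamma\beta_i\le2\bar\beta_i,\qquad\text{where}\quad\bar\alpha_i=2^{k(1-\min(t_i,2))},\quad\bar\beta_i=2^{k(1-\min(t_i,1))}.$$

It follows that $E\log\max(1,\alpha_i/\bar\alpha_i,\beta_i/\bar\beta_i)\le\log5$. We may thus use $\bar\alpha_i$ and $\bar\beta_i$ in (6), at a cost of $n\gamma\log5=o(n)$.

Call a long word *clean* if $t_i=0$ and *broken* if $t_i\ge2$. In an interval, a clean word contributes $k$, and a broken word contributes $-k$ unless it is the last word. All other words contribute zero. Call two successive clean words *linked* if no broken word lies between them.

An interval with no clean word has negative value. In any other interval, each clean word after the first is either linked to the previous one or cancelled by a broken word between them. The value is therefore at most $k$ times the number of linked pairs, plus $k-k_0$. The terms $k-k_0$ have total expectation at most $n\gamma(k-k_0)=o(n)$.

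Let $q_t$ be the probability of exactly $t$ errors in the data of a long word. A clean word is linked to the next one with probability at most $q_0(1+q_1+q_1^2+\cdots)$. Lemma 2 thus gives, for some $\Gamma$,

$$C(S_gW)\le k\gamma\,\frac{q_0^2}{1-q_1}+o(1)=g\,\frac{e^{-2\nu}}{1-\nu e^{-\nu}}+o(1)=g\,\phi_2(\nu)+o(1).\qquad∎$$

***Proof of Theorem 2.*** The lower bound follows from Theorem 1(a) and Lemma 5 in the Appendix. For the upper bound, take $g'>-\ln(1-c)$. By Lemma 3, $C(S_{g'})\ge c$ for large $r$. By Lemma 4, $\limsup F(c,r,W)\le g'\phi_2(\lambda/g')$. Let $g'$ decrease to $-\ln(1-c)$. ∎

## VI. Numerical Examples

### A. Substitutions

Table I lists the fraction of the noiseless capacity that is guaranteed as $p\to0$, for fixed $c$ and $\nu=rH_b(p)/c$. These are limiting values, not bounds at a given finite $r$.

**Table I.** Guaranteed fraction of the noiseless capacity.

| $\nu$ | Bound from [1] | All channels, $\phi_2$ | Second moment $O(r^2)$, $\phi_1$ |
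|---|---|---|---|
| 0.25 | 0.750 | 0.753 | 0.779 |
| 0.5 | 0.500 | 0.528 | 0.607 |
| 1 | 0 | 0.214 | 0.368 |
| 2 | 0 | 0.025 | 0.135 |
| 3 | 0 | 0.003 | 0.050 |

Since $\phi_2(\nu)=1-\nu+\nu^3/6+O(\nu^4)$, the factor $1-\nu$ in (1) is optimal through second order. The moment condition does change the answer. For $c=\lambda=0.1$, the limit of $F_\rho$ is $0.0368$, whereas Theorem 2 places all limit points of $F$ between $0.0214$ and $0.0250$.

For $c=1$, the channel of Theorem 1(c) conveys its input without error. The BSC alters a fraction at most $rp\to0$ of its words, yet the capacity falls to $e^{-\lambda}$. Thus the capacity of binary input synchronization error channels, unlike that of binary input memoryless channels, is not uniformly continuous in the total variation distance between transition laws.

### B. Erasures and AWGN

For small $p_e$, the erasure penalty per output bit in [1, Theorem 1] is asymptotic to $p_e\log(1/p_e)$. Proposition 1 lowers it to $p_e$, and Corollary 1 shows that this is asymptotically tight for every $c$. For example, take $c=1$ and $p_e=1/r$. About 37% of the words of the extremal channel arrive intact, but its capacity tends to zero.

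For AWGN with variance $\sigma^2\to0$, the penalty in [1, Theorem 6] is asymptotic to $\frac{10}3Q(1/\sigma)\log e$, where $Q$ is the Gaussian tail function. The Appendix shows that $1-C(W)\sim\pi Q(1/\sigma)\log e$. So the constant $10/3$ can be lowered to $\pi$, and by Corollary 2 it cannot be lowered further for any $c>0$.

## VII. Summary and Conclusions

We studied the best lower bound on the capacity of a noisy binary synchronization error channel in terms of its noiseless capacity and mean word length, as that length grows. Under a second moment condition we determined it for all symmetric noise channels. For erasures and AWGN it is the linear bound, with or without that condition. For substitutions, the factor $1-\nu$ of [1] improves to $e^{-\nu}$ under the condition and to $1/(e^{2\nu}-\nu e^\nu)$ without it, and neither factor can be increased.

Two questions remain open. Without the moment condition, Theorem 2 leaves a gap for substitutions at each fixed $c$, and the ratio of its two sides tends to 1 as $c\to0$. We have also not determined the worst case for bounded $r$ and fixed noise.

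## Appendix: Evaluation of the Limits

**Lemma 5.** *Fix $c$ and let $r\to\infty$. Suppose that $\xi=\xi_0+h\mathbf 1_{\mathcal E}$, where $\xi_0\ge0$, $h\ge0$ is nonrandom, and*

$$rE\xi_0\to\mu<\infty,\qquad rE\xi_0^2=o(K),\qquad rK\Pr(\mathcal E)\to\lambda<\infty.$$

*If $\lambda>0$, suppose also that $h/K\to1$. Then, for $\kappa\in\{1,2\}$, $\Phi_{\kappa K}$ tends to $(c-\mu)\phi_\kappa(\lambda/(c-\mu))$ if $\mu<c$, and to 0 otherwise.*

*Proof.* Fix $T$ and take $n=\lfloor TK\rfloor$. By Kolmogorov's inequality, the contribution of $\xi_0$ to $\Xi_1+\dots+\Xi_i$ is $\mu i+o(K)$ in probability, uniformly in $i\le n$. The times $i/K$ at which the events $\mathcal E$ occur converge to a Poisson process $\Pi$ of rate $\lambda$.

A maximizing family has at most $T$ intervals, and $0\le V_n(\kappa K)/K\le T$. Hence $EV_n(\kappa K)/K$ converges to the mean of

$$\sup_{\mathcal I}\sum_{I\in\mathcal I}\big((c-\mu)|I|-\Pi(I)-\kappa\big),\tag{14}$$

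where $\mathcal I$ ranges over families of disjoint open intervals in $[0,T]$. By (8), it remains to divide this mean by $T$ and let $T\to\infty$. The cases $\mu\ge c$ and $\lambda=0$ are immediate. Otherwise multiply time by $c-\mu$, so that the drift is 1 and $\Pi$ has rate $\nu=\lambda/(c-\mu)$.

Consider a dam of size $\kappa$ that starts full and drains at unit rate while nonempty. It receives one unit at each point of $\Pi$, and any excess overflows. For each interval $I$,

$$|I|-\Pi(I)=(\text{drop in level over }I)+(\text{empty time in }I)-(\text{overflow in }I).$$

The drop is at most $\kappa$, so (14) is at most the total empty time. To attain this value, cut the time axis at the overflows. In each piece where the dam empties, take the interval from the start of the piece to the end of its last empty period. Thus (14) equals the total empty time.

The level is a regenerative process, so the long-run fraction of empty time is $\Psi(0)$, where $\Psi$ is its stationary distribution function. Equating the rates of down-crossings and up-crossings of level $y$ gives

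$$\Psi'(y)=\nu\big(\Psi(y)-\Psi(y-1)\big),\qquad0<y<\kappa,$$

with $\Psi=0$ on the negative axis. Therefore

$$\frac{\Psi(y)}{\Psi(0)}=e^{\nu y}-\nu(y-1)^+e^{\nu(y-1)},\qquad0\le y\le\kappa.$$

Since $\Psi(\kappa)=1$, we obtain $\Psi(0)=\phi_\kappa(\nu)$. Undoing the time change gives the factor $c-\mu$. ∎

***Proof of Corollary 1.*** Let $\mathcal E$ be the event of an unerased flip, and let $h=\log((1-p_e)/p_s)$, with $h=0$ if $p_s=0$. Then $\xi_0$ equals 1 on an erasure, 0 on $\mathcal E$, and $O(p_s)$ otherwise. The hypothesis gives $rp_s\to0$ and $rKp_s\to\lambda$, as well as $h/K\to1$ if $\lambda>0$. Lemma 5 thus applies; taking $p_e=0$ also covers its use in Theorem 2. Theorem 1 now gives the limit of $F_\rho$. If $\lambda=0$, then $\Phi_K$ and $\Phi_{2K}$ have the same limit, which is therefore also the limit of $F$. ∎

***Proof of Corollary 2.*** Let $L$ be the log-likelihood ratio, in nats, in favor of the transmitted bit. Then $\xi=\log(1+e^{-L})$, and $L$ has density

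$$f(l)=f(0)\,e^{l/2}e^{-\sigma^2l^2/8}.$$

The hypothesis forces $\sigma\to0$. By monotone convergence, for $t=1,2$,

$$\frac{E\xi^t}{f(0)}\to\int_{-\infty}^\infty\big(\log(1+e^{-l})\big)^te^{l/2}\,dl\in(0,\infty).$$

Thus $rE\xi^2=O(rE\xi)=O(1)$. Apply Lemma 5 with $\xi_0=\xi$ and $\lambda=0$, and then Theorem 1. ∎

For $t=1$ the last integral equals $2\pi\log e$, while $Q(1/\sigma)=\Pr(L<0)\sim2f(0)$. This gives the relation $1-C(W)\sim\pi Q(1/\sigma)\log e$ used in Section VI.
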